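\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cut}{cut}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{The exact range of concavity of the NLP-Id bound\\ for maximum-entropy sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the scaling parameters for which the objective function of the NLP-Id relaxation of the maximum-entropy sampling problem is concave on the unit cube. Concavity is decided by the Hessian at the vertices, and recognizing it is coNP-complete. Both previously known intervals of concavity extend for almost every covariance matrix of order at least three. We also give two efficient certificates of concavity. One contains the known intervals. The other replaces the greatest eigenvalue by its square root, up to a term involving the diagonal of the inverse, and is asymptotically sharp.
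\end{abstract}

\section{Introduction}

The NLP bound of Anstreicher, Fampa, Lee and Williams \cite{AFLW} is the oldest convex-programming bound for the maximum-entropy sampling problem (MESP). Its simplest version, NLP-Id, depends on a covariance matrix $C$ and a scaling parameter $\gamma>0$. Following a connection with D-optimal design found in \cite{PFL}, Anstreicher, Fampa, Lee, Li and Ponte \cite[Thms.~6 and 12]{AFLLP} showed that the objective function is concave for
\begin{equation}\label{eq:known}
\gamma\in(0,1/\lmax]\ \cup\ [1/\lmin,+\infty),
\end{equation}
where $\lmax$ and $\lmin$ are the extreme eigenvalues of $C$. To our knowledge, this is the best general result. The NLP-type relaxations in \cite{hyper,ext} rely on semidefiniteness conditions of the same kind.

The gap in \eqref{eq:known} is called the \emph{forbidden region} in \cite{AFLLP}. That paper gives a sufficient condition for non-concavity, proves concavity on part of the region for some equicorrelation matrices, and reports numerical evidence of concavity, with better bounds, in two further examples. It leaves open which values of $\gamma$ give a concave objective function. We answer this question.

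\smallskip
\noindent{\bf Organization and contributions.}
In \S\ref{sec:prelim}, we define the bound and put its Hessian in two convenient forms. In \S\ref{sec:exact}, we prove our main result, Theorem~\ref{thm:vertex}: the objective function is concave on $[0,1]^n$ if and only if its Hessian is negative semidefinite on $\{0,1\}^n$. We deduce a simple test for whether the endpoints in \eqref{eq:known} can be improved. For $n\ge3$ they almost always can, and the bound improves with them.

In \S\ref{sec:good}, we give two polynomial-time certificates. The first always contains \eqref{eq:known}. It proves the existence of an interior interval of concavity that was observed numerically in \cite{AFLLP}, and it gives the exact dimension-free range for equicorrelation matrices. The second is in closed form. For a correlation matrix, it shows that the condition $1/\gamma\ge\lmax$ can be replaced by
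\[
1/\gamma\ \ge\ \sqrt{\lmax}+2\max_i\,(C^{-1})_{ii}\,,
\]
and its precise version is asymptotically sharp. In \S\ref{sec:hard}, we show that recognizing concavity is coNP-complete, so no polynomial-time test is exact unless $\mathrm{P}=\mathrm{NP}$.

As in \cite[\S\S4--5]{AFLLP}, concavity refers to the whole cube. It makes the relaxation a convex program for every sample size and under any linear side constraints. We do not characterize concavity on the feasible region of one fixed sample size, and we compare bounds only within the NLP-Id family.

\smallskip
\noindent{\bf Notation.}
We write $N:=\{1,\dots,n\}$, $\e$ for an all-one vector, $\e_i$ for a standard unit vector, and $\ldet$ for $\log\det$. The Hadamard product is $\circ$, and $M^{(2)}:=M\circ M$. For vectors $x,z,v$, we put $X:=\Diag(x)$, $Z:=\Diag(z)$, $V:=\Diag(v)$. For symmetric $M$ and diagonal $\Delta$,
\[
v^\T M^{(2)}v=\Tr(VMVM),\qquad (\Delta M\Delta)^{(2)}=\Delta^2M^{(2)}\Delta^2 .
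\]
We often use the Schur product theorem: $M\circ M'\succeq0$ if $M,M'\succeq0$ (see \cite{HJ}). Except in Remark~\ref{rem:singular}, $C$ is positive definite of order $n$, and
\[
t:=1/\gamma,\qquad c_i:=C_{ii}\,,\qquad a_i:=(C^{-1})_{ii}\,,\qquad c:=\max_i c_i\,,\qquad a:=\max_i a_i\,.
\]

\section{MESP, NLP-Id, and the Hessian}\label{sec:prelim}

\noindent{\bf MESP.}
For $0<s<n$, the problem, which originates in \cite{SW}, is to compute
\[
z_{\rm MESP}(C,s):=\max\{\ldet C_{S,S}\ :\ S\subseteq N,\ |S|=s\}.
\]
See \cite{FL} for background.

\medskip
\noindent{\bf NLP-Id bound.}
Let $K:=I-\gamma C$, and for $x\in[0,1]^n$ let
\[
f(x):=\ldet\big(I-X+\gamma X^{1/2}CX^{1/2}\big)=\ldet(I-XK).
\]
The first matrix is positive definite, so $f$ is smooth on a neighborhood of the cube. The function $f$ is also known as the softmax extension of a determinantal point process \cite{GKT}. The bound is
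\[
z_\gamma(C,s):=\max\{f(x)-s\log\gamma\ :\ \e^\T x=s,\ x\in[0,1]^n\}\ \ge\ z_{\rm MESP}(C,s).
\]
Our object of study is
\[
\Gamma(C):=\{\gamma>0\ :\ f\text{ is concave on }[0,1]^n\}.
\]

Parts (i) and (iii) of the next lemma restate \cite[Lem.~11 and Thm.~9]{AFLLP} in a form valid for every $\gamma$ and on the closed cube.

\begin{lemma}\label{lem:H}
Let $H(x):=K(I-XK)^{-1}$. Then $H(x)$ is symmetric, and for $x,x'\in[0,1]^n$:
\begin{itemize}
\item[\rm(i)] $\nabla f(x)=-\diag(H(x))$ and $\nabla^2f(x)=-H(x)^{(2)}$;
\item[\rm(ii)] $H(x')=H(x)\big(I-(X'-X)H(x)\big)^{-1}$, and the inverted matrix has positive determinant;
\item[\rm(iii)] $\gamma\in\Gamma(C)$ if and only if $1/\gamma\in\Gamma(C^{-1})$, and $z_\gamma(C,s)=z_{1/\gamma}(C^{-1},n-s)+\ldet C$.
\end{itemize}
\end{lemma}

\begin{proof}
Symmetry follows from $K(I-XK)^{-1}=(I-KX)^{-1}K$. Differentiating gives $\partial_if=-H_{ii}$ and $\partial_jH=H\e_j\e_j^\T H$, which is (i). Part (ii) follows from
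\[
I-X'K=\big(I-(X'-X)H(x)\big)(I-XK).
\]
Finally, $I-XK=\big(X+(I-X)tC^{-1}\big)\gamma C$. So $f(x)-\ldet(\gamma C)$ is the value at $\e-x$ of the function associated with $(C^{-1},t)$, which gives (iii).
\end{proof}

By (i), $\Gamma(C)$ is closed in $(0,+\infty)$. In the second form of the Hessian, $\gamma$ appears only on the diagonal.

\begin{lemma}\label{lem:P}
For $z\in\mathbb{R}^n_+$, let $P(z):=(C+Z)^{-1}$. Then $P(z)_{ii}=1/(z_i+q_i)$, where $q_i=q_i(z)\in[1/a_i,c_i]$. For $x_i:=t/(z_i+t)$, $i\in N$, we have
\begin{equation}\label{eq:HP}
H(x)=\gamma\,(Z+tI)\big(P(z)-(Z+tI)^{-1}\big)(Z+tI).
\end{equation}
Consequently, $\gamma\in\Gamma(C)$ if and only if $\big(P(z)-(Z+tI)^{-1}\big)^{(2)}\succeq0$ for all $z\ge0$.
\end{lemma}

\begin{proof}
With $J:=N\setminus\{i\}$, we have $q_i=c_i-C_{i,J}\big((C+Z)_{J,J}\big)^{-1}C_{J,i}$. This is at most $c_i$, is non-decreasing in $z$, and equals $1/a_i$ at $z=0$. Next, $I-XK=(Z+tI)^{-1}(C+Z)$ and $K=\gamma\big((Z+tI)-(C+Z)\big)$, which give \eqref{eq:HP}. As $z$ ranges over $\mathbb{R}^n_+$, $x$ ranges over $(0,1]^n$, which is dense in the cube.
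\end{proof}

\section{All values of $\gamma$ for concavity}\label{sec:exact}

For $S\subseteq N$ and $T:=N\setminus S$, let
\begin{equation}\label{eq:M}
\begin{gathered}
A:=(C_{S,S})^{-1},\qquad B:=AC_{S,T}\,,\qquad D:=C_{T,T}-C_{T,S}AC_{S,T}\,,\\
M_S(\gamma):=\begin{pmatrix}A-\gamma I&B\\ B^\T&tI-D\end{pmatrix}.
\end{gathered}
\end{equation}
Empty blocks are omitted, so $M_\emptyset(\gamma)=tI-C$ and $M_N(\gamma)=C^{-1}-\gamma I$.

For a Hessian that is affine in $x$, it is clear that checking the vertices of a box suffices (see \cite[Rem.~2.1]{AH}). Ours is rational in $x$. However, along a coordinate direction, one of its Schur complements is affine in a monotone parameter.

\begin{theorem}\label{thm:vertex}
For every $\gamma>0$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\gamma\in\Gamma(C)$;
\item[\rm(ii)] $\nabla^2f(x)\preceq0$ for all $x\in\{0,1\}^n$;
\item[\rm(iii)] $M_S(\gamma)^{(2)}\succeq0$ for all $S\subseteq N$.
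\end{itemize}
\end{theorem}

\begin{proof}
Let $x$ be the vertex with support $S$. Block inversion gives
\[
(I-XK)^{-1}=\begin{pmatrix}tA&-B\\0&I\end{pmatrix},\qquad
H(x)=\begin{pmatrix}tA-I&-B\\-B^\T&I-\gamma D\end{pmatrix}.
\]
So $M_S(\gamma)=\Delta H(x)\Delta$, where $\Delta$ is diagonal with entries $-\sqrt\gamma$ on $S$ and $\sqrt t$ on $T$. Hence (ii) and (iii) are equivalent. Clearly (i) implies (ii).

For the converse, by induction on the number of fractional coordinates, it suffices to prove the following. If $x\in[0,1]^n$ has $x_k=0$, and $H^{(2)}\succeq0$ at $x$ and at $x+\e_k$, then $H^{(2)}\succeq0$ at $x+\delta\e_k$ for all $\delta\in[0,1]$.

Let $h:=H(x)\e_k$. By Lemma~\ref{lem:H}(ii) and the Sherman--Morrison formula, $1-\delta h_k>0$ and
\[
H(x+\delta\e_k)=H(x)+\frac{\delta}{1-\delta h_k}\,hh^\T .
\]
If $h_k=0$, then $H(x)^{(2)}\succeq0$ has a zero diagonal entry. This forces $h=0$, so $H$ is constant on the segment. Otherwise, let $u:=h/h_k$ and $G:=H(x)-h_kuu^\T$. Then $u_k=1$, row and column $k$ of $G$ vanish, and
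\[
H(x+\delta\e_k)=G+\tau uu^\T,\qquad \tau=\tau(\delta):=\frac{h_k}{1-\delta h_k}\,.
\]
For every $v$,
\[
v^\T(G+\tau uu^\T)^{(2)}v=v^\T\big(G^{(2)}+2\tau\,G\circ(uu^\T)\big)v+\tau^2\Big(\sum_iu_i^2v_i\Big)^2 .
\]
The first term on the right does not involve $v_k$. The second is nonnegative, and a suitable choice of $v_k$ makes it zero. Therefore
\[
H(x+\delta\e_k)^{(2)}\succeq0\quad\Longleftrightarrow\quad G^{(2)}+2\tau(\delta)\,G\circ(uu^\T)\succeq0 .
\]
The values of $\tau$ satisfying the right-hand condition form an interval. It contains $\tau(0)$ and $\tau(1)$, and $\tau(\cdot)$ is increasing on $[0,1]$. The claim follows.
\end{proof}

Next, we describe the two outer parts of $\Gamma(C)$. Define
\[
\gamma_-(C):=\max\{\gamma\in\Gamma(C):\gamma\le1/c\},\qquad
\gamma_+(C):=\min\{\gamma\in\Gamma(C):\gamma\ge a\}.
\]
By \eqref{eq:known}, $\gamma_-\ge1/\lmax$ and $\gamma_+\le1/\lmin$. By Lemma~\ref{lem:H}(iii), $\gamma_+(C)=1/\gamma_-(C^{-1})$.

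\begin{corollary}\label{cor:outer}
\leavevmode
\begin{itemize}
\item[\rm(i)] $\Gamma(C)\cap(0,1/c]=(0,\gamma_-]$ and $\Gamma(C)\cap[a,+\infty)=[\gamma_+,+\infty)$.
\item[\rm(ii)] If $\gamma'<\gamma\le1/c$ or $a\le\gamma<\gamma'$, then $z_\gamma(C,s)\le z_{\gamma'}(C,s)$. The inequality is strict unless $z_\gamma(C,s)=z_{\rm MESP}(C,s)$.
\item[\rm(iii)] Suppose that $\lmax>c$. Then $\gamma_->1/\lmax$ if and only if $(\lmax I-C)^{(2)}$ is nonsingular.
\item[\rm(iv)] If $\lmax$ is simple and its eigenvector has at least three nonzero entries, then $\gamma_->1/\lmax$. If the same holds for $\lmin$, then $\gamma_+<1/\lmin$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:H}(iii), we need only treat the left-hand interval.

(i) The off-diagonal entries of $P(z)-(Z+tI)^{-1}$ do not depend on $t$. Its diagonal entries, $1/(z_i+q_i)-1/(z_i+t)$, are nonnegative and increasing for $t\ge c$. Now apply Lemma~\ref{lem:P}.

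(ii) For $t\ge c$, \eqref{eq:HP} gives $H(x)_{ii}=\gamma(t-q_i)(z_i+t)/(z_i+q_i)$. By continuity,
\begin{equation}\label{eq:diag}
H(x)_{ii}\ge1-\gamma c\qquad\text{for all }x\in[0,1]^n .
\end{equation}
For feasible $x$, using $(I-XK)^{-1}=I+XH(x)$, we get (compare \cite[Eq.~(1)]{AFLLP})
\[
\gamma\frac{\partial}{\partial\gamma}\big(f(x)-s\log\gamma\big)=\Tr\big((I-XK)^{-1}X(I-K)\big)-s=-\sum_ix_i(1-x_i)H(x)_{ii}\,.
\]
So on $(0,1/c]$ the objective value is constant in $\gamma$ for integral $x$, and strictly decreasing for every other $x$. Take $x$ optimal for $z_\gamma(C,s)$.

(iii) Let $\gamma=1/\lmax$, so that $0\preceq K\prec I$. Then $H(x)=K^{1/2}YK^{1/2}$ with $Y:=(I-K^{1/2}XK^{1/2})^{-1}\succ0$, and
\[
v^\T H(x)^{(2)}v=\big\|Y^{1/2}K^{1/2}VK^{1/2}Y^{1/2}\big\|_F^2 .
\]
This vanishes exactly when $K^{1/2}VK^{1/2}=0$, a condition that does not involve $x$. So if $K^{(2)}=H(0)^{(2)}$ is nonsingular, then $H(x)^{(2)}\succ0$ at all vertices. This persists for slightly larger $\gamma$, and Theorem~\ref{thm:vertex} applies. If instead $K^{(2)}v=0$ with $v\ne0$, then $v^\T(tI-C)^{(2)}v$ is zero at $t=\lmax$ and strictly increasing for $t\ge c$. Hence it is negative on $[c,\lmax)$.

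(iv) Let $u$ be the eigenvector. We have $\lmax>c$, because otherwise some $\e_i$ would be an eigenvector for $\lmax$. If $K^{1/2}VK^{1/2}=0$, then $y^\T Vy=0$ for all $y\perp u$. Taking $y=\e_i$ gives $v_i=0$ when $u_i=0$. Taking $y=\e_i/u_i-\e_j/u_j$ gives $v_i/u_i^2+v_j/u_j^2=0$ for distinct $i,j$ in the support of $u$. With at least three such indices, $v=0$. Now apply (iii).
\end{proof}

For $n\ge3$, the hypotheses of (iv) hold for almost every $C$. For such $C$ and every $s$, the values $\gamma_-$ and $\gamma_+$ give convex programs, and each gives either the exact optimal value or a strictly better bound than the corresponding endpoint in \eqref{eq:known}. Part (ii) also proves the monotonicity that was observed numerically for the AR(1) matrix in \cite[\S5.3]{AFLLP}, where $c=1$ and $a=109/91$.

\begin{remark}\label{rem:singular}
Let $C\succeq0$ be singular, and allow $f$ to take the value $-\infty$. Concavity on the cube is then equivalent to concavity on $(0,1)^n$, that is, to the condition of Lemma~\ref{lem:P} for $z>0$. Replacing $(C,t,z)$ by $(C+\delta I,\,t+\delta,\,z-\delta\e)$ leaves the matrix in that condition unchanged. So $\gamma\in\Gamma(C)$ if and only if $1/(t+\delta)\in\Gamma(C+\delta I)$ for all small $\delta>0$, and Theorem~\ref{thm:vertex} covers this case too.

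Here the known interval can be exact. Let $n\ge2$, and suppose that $\ker C$ is spanned by a unit vector $u$ with no zero entry. Let $y$ be a unit eigenvector for $\lmax$, and let $v_i:=y_i/u_i$. At $x=(1-\epsilon)\e$, we have $H(x)=uu^\T/\epsilon+H'$, where $H'$ is bounded as $\epsilon\downarrow0$ and $y^\T H'y=t/\lmax-1+O(\epsilon)$. Because $Vu=y\perp u$,
\[
v^\T H(x)^{(2)}v=2(t/\lmax-1)/\epsilon+O(1).
\]
Hence $\Gamma(C)=(0,1/\lmax]$. This explains why the certificates below involve $C^{-1}$.
\end{remark}

\section{Certifying good $\gamma$ in the forbidden region}\label{sec:good}

\subsection{A reflection test}

A Hadamard square does not see the signs of the diagonal entries. This allows us to reflect $t$ about $1/a_i$, separately in each coordinate. The idea of splitting off a positive-semidefinite Hadamard square and checking the remaining diagonal is used for equicorrelation matrices in \cite[Thm.~17]{AFLLP}.

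\begin{theorem}\label{thm:reflect}
We have $\gamma\in\Gamma(C)$ if
\[
C\preceq\Diag\big(\max\{t,\ 2/a_i-t\}\big)_{i\in N}
\qquad\text{or}\qquad
C^{-1}\preceq\Diag\big(\max\{\gamma,\ 2/c_i-\gamma\}\big)_{i\in N}\,.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:H}(iii), it suffices to treat the first condition. Let $\psi_i:=\max\{t,2/a_i-t\}$ and $\Psi:=\Diag(\psi)$. For $z\ge0$, we have $P(z)-(Z+\Psi)^{-1}\succeq0$. So $\psi_i\ge q_i$, and the Hadamard square of this matrix is positive semidefinite. It has the same off-diagonal entries as the Hadamard square in Lemma~\ref{lem:P}. Comparing diagonals, it is enough to check that
\[
\frac{|t-q_i|}{z_i+t}\ \ge\ \frac{\psi_i-q_i}{z_i+\psi_i}\,.
\]
This is an equality if $\psi_i=t$. Otherwise, $t<\psi_i=2/a_i-t$, and $q_i\ge1/a_i$ gives $q_i-t\ge\psi_i-q_i\ge0$.
\end{proof}

Keeping only the first argument of each maximum recovers \eqref{eq:known}. The next two examples revisit those of \cite{AFLLP}.

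\begin{example}
Let $C_n:=(1-\rho)I_n+\rho\,\e\e^\T$ with $0<\rho<1$. We claim that
\[
\bigcap_{n\ge2}\Gamma(C_n)=\Big\{\gamma>0\ :\ |\gamma-1|\ge\frac{\rho}{1-\rho}\Big\}.
\]
Because $C_n^{-1}\preceq I/(1-\rho)$ and $\max\{\gamma,2-\gamma\}=1+|\gamma-1|$, the inclusion $\supseteq$ follows from Theorem~\ref{thm:reflect}. For the converse, take $S=\{1\}$. Then $A=1$, $B=\rho\e^\T$ and $D=(1-\rho)(I+\rho\e\e^\T)$. Let $v_1:=1$, and let $v_j:=-1/\big((1-\rho)^2(n-1)\big)$ for $j>1$. As $n\to\infty$,
\[
v^\T M_S(\gamma)^{(2)}v\ \longrightarrow\ (1-\gamma)^2-\rho^2/(1-\rho)^2,
\]
which proves the claim. So the exact dimension-free left-hand interval is $\big(0,\frac{1-2\rho}{1-\rho}\big]$, for $\rho<\frac12$. The interval of \cite[Thm.~17]{AFLLP} is the smaller $\big(0,\frac{1-3\rho}{(1-\rho)^2}\big]$, for $\rho<\frac13$. \hfill$\clubsuit$
\end{example}

\begin{example}
Let $C:=\left(\begin{smallmatrix}2&1&0\\1&2&1\\0&1&6\end{smallmatrix}\right)$, as in \cite[Ex.~15]{AFLLP}. The values $1/a_i$ are $\frac{16}{11},\frac43,\frac{16}3$. For $3<t\le4$, the first condition of Theorem~\ref{thm:reflect} is $\Diag(t,t,\frac{32}3-t)-C\succeq0$. With $u:=t-2$, the leading principal minors of this matrix are
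\[
u,\qquad u^2-1,\qquad \tfrac13(2-u)(3u^2-2u-4).
\]
The first two are positive, and the third is nonnegative for $\frac{1+\sqrt{13}}3\le u\le2$. Hence
\[
\Big[\tfrac14,\ \tfrac{7-\sqrt{13}}{12}\Big]\approx[0.25,\ 0.2829]\ \subseteq\ \Gamma(C).
\]
It is shown in \cite{AFLLP} that $0.2$ and $0.5$ are not in $\Gamma(C)$. So $\Gamma(C)$ has at least three components, as the experiments there suggested. \hfill$\clubsuit$
\end{example}

\subsection{A square-root interval}

We need a lower bound for a Hadamard square. It is in the spirit of Styan's inequalities \cite{Styan}, but we have not found it in the literature.

\begin{lemma}\label{lem:had}
For $C\succ0$, we have $(C^{-1})^{(2)}\succeq\Diag(c_1^{-2},\dots,c_n^{-2})$.
\end{lemma}

\begin{proof}
Fix $v$, and let $Y:=C^{-1/2}VC^{-1/2}$. Then $v^\T(C^{-1})^{(2)}v$ is the sum of the squared eigenvalues of $Y$. Let $J:=\{i:v_i>0\}$. If $J\ne\emptyset$, then $U:=(C^{1/2})_{N,J}(C_{J,J})^{-1/2}$ has orthonormal columns, and
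\[
U^\T YU=(C_{J,J})^{-1/2}V_{J,J}(C_{J,J})^{-1/2}\succ0 .
\]
By eigenvalue interlacing \cite{HJ}, the $j$-th greatest eigenvalue of $Y$ is at least that of $U^\T YU$, for $j\le|J|$. So the squares of the positive eigenvalues of $Y$ sum to at least
\[
\|U^\T YU\|_F^2=\sum_{i,j\in J}v_iv_j\big((C_{J,J})^{-1}\big)_{ij}^2\ \ge\ \sum_{i\in J}v_i^2\big((C_{J,J})^{-1}\big)_{ii}^2\ \ge\ \sum_{i\in J}v_i^2/c_i^2 .
\]
Apply the same argument to $-v$, and add.
\end{proof}

Let $\kappa:=\max_ia_ic_i\ge1$, the greatest variance inflation factor of $C$, and let $\Lambda:=\lmax(C^{(2)})$. Note that $\Lambda\ge c^2\ge a^{-2}$. Define
\[
\nu:=\frac{\Lambda-a^{-2}}{c^2}\,,\qquad
\omega:=\kappa+1+\sqrt{(\kappa-1)^2+\nu}\,,\qquad
\bar\gamma(C):=\frac{\omega-\sqrt{\omega^2-4}}{2c}\,.
\]

\begin{theorem}\label{thm:sqrt}
We have $\big(0,\bar\gamma(C)\big]\cup\big[1/\bar\gamma(C^{-1}),+\infty\big)\subseteq\Gamma(C)$. Moreover,
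\[
1/\bar\gamma(C)\ \le\ c\,\omega\ \le\ \sqrt\Lambda+2\kappa c\ \le\ \sqrt{c\lmax}+2\kappa c .
\]
\end{theorem}

\begin{proof}
The number $c\bar\gamma$ is the solution in $(0,1]$ of $g+1/g=\omega$, and $2\kappa\le\omega\le2\kappa+\sqrt\nu$. Also, $C\circ(\lmax I-C)\succeq0$ gives $\Lambda\le c\lmax$. These facts prove the displayed inequalities.

By Lemma~\ref{lem:H}(iii) and closedness, it remains to prove that $\gamma\in\Gamma(C)$ for $\gamma<\bar\gamma(C)$. Let
\[
g:=\gamma c<1,\qquad y:=g+1/g>\omega,\qquad \beta:=1-2\kappa g+g^2=g(y-2\kappa)\in(0,1).
\]
Because $\omega$ is the greater root of $(y-2)(y-2\kappa)=\nu$,
\begin{equation}\label{eq:beta}
\beta(t-c)^2=c^2(y-2)(y-2\kappa)\ \ge\ \Lambda-a^{-2}.
\end{equation}
Fix $S$, with $A,B,D$ as in \eqref{eq:M}. By Theorem~\ref{thm:vertex}, we must show, for all $u$ and $w$, that
\[
\Phi:=u^\T(A-\gamma I)^{(2)}u+2u^\T B^{(2)}w+w^\T(tI-D)^{(2)}w\ \ge\ 0 .
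\]

For $i\in S$, we have $A_{ii}\le a_i$ and $\gamma c_i\le g\le\kappa$, so
\[
c_i^2(2\gamma A_{ii}-\gamma^2)\le2\kappa\gamma c_i-(\gamma c_i)^2\le2\kappa g-g^2=1-\beta .
\]
Lemma~\ref{lem:had}, applied to $C_{S,S}$, therefore gives
\[
(A-\gamma I)^{(2)}=A^{(2)}-\Diag(2\gamma A_{ii}-\gamma^2)_{i\in S}\ \succeq\ \beta A^{(2)}.
\]
Let $E:=B^\T A^{-1}B=C_{T,T}-D$. The matrix $\left(\begin{smallmatrix}A&B\\B^\T&E\end{smallmatrix}\right)$ is positive semidefinite, and hence so is its Hadamard square. Evaluating the latter at $(\beta u,w)$ gives $\beta^2u^\T A^{(2)}u+2\beta u^\T B^{(2)}w\ge-w^\T E^{(2)}w$. Thus
\[
\beta\,\Phi\ \ge\ \beta\,w^\T(tI-D)^{(2)}w-w^\T E^{(2)}w .
\]
Next, $D^{(2)}+E^{(2)}\preceq(D+E)^{(2)}\preceq\Lambda I$, because $D\circ E\succeq0$. Writing $|w|$ for the entrywise absolute value, we get
\[
w^\T E^{(2)}w\ \le\ |w|^\T E^{(2)}|w|\ \le\ \Lambda\|w\|^2-|w|^\T D^{(2)}|w| .
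\]
Therefore
\[
\beta\,\Phi\ \ge\ \sum_{j\in T}w_j^2\Big(\beta(t-D_{jj})^2+D_{jj}^2-\Lambda\Big)+\sum_{i\ne j}D_{ij}^2\big(|w_iw_j|+\beta w_iw_j\big).
\]
The second sum is nonnegative because $0<\beta<1$. The first is nonnegative by \eqref{eq:beta}, because $1/a\le D_{jj}\le c\le t$.
\end{proof}

\subsection{Sharpness}

For $c=1$ and large $\kappa$, Theorem~\ref{thm:sqrt} certifies concavity from $t\approx\kappa+\sqrt{\kappa^2+\Lambda}$ onward. The next result shows that no certificate in terms of these parameters can do better by more than a factor $1+O(\kappa^{-1/2})$, whatever the relative size of $\kappa$ and $\Lambda$.

\begin{theorem}\label{thm:sharp}
Fix a real $\alpha\ge9$ and an integer $m\ge1$. Let $\delta:=\alpha^{-1/2}$ and $t_0:=\alpha+\sqrt{\alpha^2+m}$. There are matrices $C_k\succ0$ of order $k(m+1)$, for even $k$, such that as $k\to\infty$,
\[
c\to1,\qquad a\le(1+\delta)^2\alpha,\qquad\Lambda\le m+1+o(1),\qquad\lmax\ge k^{1/4},\qquad\lmin\le1/k,
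\]
and for all large $k$,
\[
\sqrt{1-2\delta}\;t_0\ <\ 1/\gamma_-(C_k)\ \le\ 1/\bar\gamma(C_k)\ \le\ (1+3\delta)\,t_0\,.
\]
\end{theorem}

\begin{proof}
Choose $b\in\{\pm1\}^k$ with $\e^\T b=0$, and let $\eta:=(1-k^{-1/4})/k$. Define
\[
A:=I_k+\alpha\e\e^\T-\eta\,bb^\T,\qquad B:=\sqrt{1-\delta}\;I_k\otimes\e^\T,\qquad D:=\tfrac\delta2\,I_k\otimes(I_m+\e\e^\T),
\]
where $\e\in\mathbb{R}^m$ in $B$ and $D$, and let
\[
C_k:=\begin{pmatrix}A^{-1}&A^{-1}B\\B^\T A^{-1}&D+B^\T A^{-1}B\end{pmatrix}.
\]
For $S=\{1,\dots,k\}$, the matrices in \eqref{eq:M} are these $A$, $B$ and $D$.

The matrix
\[
A^{-1}=I-\frac{\alpha}{1+\alpha k}\,\e\e^\T+\frac{k^{1/4}-1}{k}\,bb^\T
\]
has the eigenvalues $k^{1/4}$ and $1/(1+\alpha k)$, which gives the claims on $\lmax$ and $\lmin$. The entries of $A^{-1}-I$ are $O(k^{-3/4})$. So the diagonal entries of $C_k$ tend to $1$, and the indices fall into $k$ groups of size $m+1$, with entries $O(k^{-3/4})$ between different groups. The row sums of $C_k^{(2)}$ are thus at most $m+1+o(1)$, which bounds $\Lambda$. The diagonal blocks of $C_k^{-1}$ are $A+BD^{-1}B^\T$ and $D^{-1}$. Their diagonal entries are at most $\kappa':=1+\alpha+2/\delta=(1+\delta)^2\alpha$. Consequently,
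\[
1/\bar\gamma\ \le\ c\,\omega\ \le\ \kappa'+1+\sqrt{\kappa'^2+m}+o(1).
\]
Because $\kappa'+1<(1+3\delta)\alpha$, the upper bound follows.

For the lower bound, let $t:=\sqrt{1-2\delta}\,t_0>1$. We evaluate the form $\Phi$ of the previous proof at $u:=b$ and $w:=-\mu\,b\otimes\e$, where $\mu:=1/\big((1-\delta)t_0^2\big)$. We have $b^\T A^{(2)}b/k=1+2\alpha-2\eta-2\alpha\eta k\to1$. Hence
\begin{align*}
u^\T(A-\gamma I)^{(2)}u/k&\ \to\ 1-2\gamma(1+\alpha)+\gamma^2\ \le\ 1-2\alpha/t,\\
2u^\T B^{(2)}w/k&\ =\ -2\mu m(1-\delta)\ =\ -2m/t_0^2\,,\\
w^\T(tI-D)^{(2)}w/k&\ \le\ \mu^2m(t^2+m\delta^2)\ \le\ \mu^2m(1-\delta)^2t_0^2\ =\ m/t_0^2\,,
\end{align*}
where the last line uses $m\le t_0^2$. So
\[
\limsup_k\ \Phi/k\ \le\ 1-2\alpha/t-m/t_0^2\ <\ 1-2\alpha/t_0-m/t_0^2\ =\ 0 .
\]
Thus $1/t\notin\Gamma(C_k)$ for large $k$, and $\gamma_-<1/t$ by Corollary~\ref{cor:outer}(i).
\end{proof}

\begin{remark}
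On this family, with $\alpha,m$ fixed and $s=n/2$, the new interval changes the order of the gap. We have $-s\log a\le z_{\rm MESP}\le s\log c$, and likewise $\ldet C\ge-n\log a$. At $x=\e/2$, the objective value is
\[
\sum_i\log\big((\gamma^{-1/2}+\gamma^{1/2}\lambda_i)/2\big),
\]
where the $\lambda_i$ are the eigenvalues of $C_k$. So every $\gamma$ in \eqref{eq:known} gives a gap of $\Omega(n\log n)$. At $\gamma=\bar\gamma$, \eqref{eq:diag} shows that $f\le f(0)=0$ on the cube. So the gap there is at most $s\log(a/\bar\gamma)=O(n)$.
\end{remark}

\section{The complexity of recognizing good $\gamma$}\label{sec:hard}

Our reduction embeds in the Hessian the bordered matrix that Nemirovski \cite{Nem} used for interval positive semidefiniteness. See \cite{PR,AH} for related reductions from MAX-CUT.

\begin{theorem}\label{thm:hard}
Given rational $C\succ0$ and $\gamma>0$, it is coNP-complete to decide whether $\gamma\in\Gamma(C)$. This remains true for $\gamma=1$ and $c<1$. In particular, computing $\gamma_-(C)$ or $\gamma_+(C)$ is NP-hard.
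\end{theorem}

\begin{proof}
By Theorem~\ref{thm:vertex}, a set $S$ with $M_S(\gamma)^{(2)}\not\succeq0$ certifies non-concavity. So the problem is in coNP.

For hardness, take a simple graph on $r\ge2$ vertices and an integer $1\le k\le r^2$. Deciding whether there is a cut of size at least $k$ is NP-complete \cite{GJ}. Let $Q^{-1}$ be the identity plus the Laplacian of the graph. Then $I/(r+1)\preceq Q\preceq I$, and $\sigma^\T Q^{-1}\sigma=r+4\cut(\sigma)$ for $\sigma\in\{\pm1\}^r$.

\smallskip
\emph{An affine family of forms.}
Write $v\in\mathbb{R}^{2r+2}$ as $(v_0,v_*,y,y')$ with $y,y'\in\mathbb{R}^r$, and put $\rho:=y'-y-v_*\e$. Let $\Sigma:=2I-\e\e^\T$, of order $2r+2$, so that $\Sigma^{(2)}=\e\e^\T$. Let $W$ be the $0/1$ matrix whose $j$-th column $W_j$ satisfies $W_j^\T v=v_*+y_j+y'_j$. Then
\[
v^\T\big(\Sigma\circ(W_jW_j^\T)\big)v=2(v_*^2+y_j^2+y_j'^2)-(v_*+y_j+y_j')^2=\rho_j^2-4v_*y_j\,.
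\]
Define the symmetric matrix $U$ by
\[
v^\T Uv:=2y^\T Qy+2(r+4k-2)v_*^2+4v_*\e^\T y+\|\rho\|^2 .
\]
For $\xi\in\{0,1\}^r$, let $\Xi:=\Diag(\xi)$, $\sigma:=\e-2\xi$ and $L_\xi:=U+2\,\Sigma\circ(W\Xi W^\T)$. Completing the square, with $p:=y+v_*Q^{-1}\sigma$, we obtain
\begin{equation}\label{eq:L}
v^\T L_\xi v=2p^\T Qp+2\big(4k-2-4\cut(\sigma)\big)v_*^2+\sum_j(1+2\xi_j)\rho_j^2\,.
\end{equation}
The map $v\mapsto(\e^\T v,v_*,p,\rho)$ is invertible: solve for $v_*$, $y$, $y'$ and $v_0$ in turn. The norm of its inverse is bounded by a polynomial in $r$.

\smallskip
\emph{The instance.}
Below, $O(\cdot)$ hides factors that are bounded by a fixed polynomial in $r$. We take $\epsilon:=r^{-d}$, where $d$ is a sufficiently large absolute constant. Let $\gamma:=1$ and $C:=I-K$, where
\[
K:=\begin{pmatrix}\epsilon^3\,\Sigma\circ(\e\e^\T+\epsilon U)&\epsilon^2W\\ \epsilon^2W^\T&\frac12I_r\end{pmatrix}.
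\]
This matrix is rational and computable in polynomial time. We have $\|K\|\le\frac12+O(\epsilon^2)$, and the diagonal of $K$ is positive. So $C\succ0$ and $c<1$.

\smallskip
\emph{The Hessian at a vertex.}
Let $x=(x',\xi)\in\{0,1\}^{2r+2}\times\{0,1\}^r$. For $X_0:=\Diag(0,\xi)$, we have $(I-X_0K)^{-1}X_0=2X_0$, and hence $H(0,\xi)=K+2KX_0K$. That is, $H(0,\xi)=\Delta G\Delta$, where $\Delta:=\Diag(\epsilon^{3/2}I_{2r+2},I_r)$ and
\[
G:=\begin{pmatrix}\Sigma\circ(\e\e^\T+\epsilon L_\xi)&\epsilon^{1/2}W(I+\Xi)\\ \epsilon^{1/2}(I+\Xi)W^\T&\frac12(I+\Xi)\end{pmatrix}.
\]
By Lemma~\ref{lem:H}(ii),
\[
\widehat H:=\Delta^{-1}H(x)\Delta^{-1}=G\big(I-\epsilon^3\Diag(x',0)\,G\big)^{-1}=G+O(\epsilon^3).
\]
The upper-left block of $\widehat H^{(2)}$ is $\e\e^\T+2\epsilon L_\xi+O(\epsilon^2)$. Its off-diagonal blocks are $O(\epsilon)$, and its lower-right block is $\frac14(I+\Xi)^2+O(\epsilon^3)$. So the quadratic form of $\widehat H^{(2)}$ at $(v,\epsilon^{1/2}w)$, divided by $\epsilon$, equals
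\begin{equation}\label{eq:form}
\epsilon^{-1}(\e^\T v)^2+2v^\T L_\xi v+\tfrac14\|(I+\Xi)w\|^2+O(\epsilon^{1/2})\big(\|v\|^2+\|w\|^2\big).
\end{equation}

Suppose that every cut has size less than $k$. By \eqref{eq:L}, the first three terms of \eqref{eq:form} sum to at least
\[
(\e^\T v)^2+\tfrac4{r+1}\|p\|^2+8v_*^2+2\|\rho\|^2+\tfrac14\|w\|^2 .
\]
This is at least $\|v\|^2+\|w\|^2$ divided by a fixed polynomial in $r$. For large enough $d$, \eqref{eq:form} is therefore nonnegative at every vertex, and $1\in\Gamma(C)$ by Theorem~\ref{thm:vertex}.

Suppose instead that $\cut(\sigma)\ge k$ for some $\sigma=\e-2\xi$. Take $w=0$, and choose $v$ with $\e^\T v=0$, $v_*=1$, $p=0$ and $\rho=0$. Then \eqref{eq:form} is at most $-8+O(\epsilon^{1/2})<0$, so $1\notin\Gamma(C)$.

Finally, because $c<1$, Corollary~\ref{cor:outer}(i) shows that $1\in\Gamma(C)$ is equivalent to $\gamma_-(C)\ge1$, and hence to $\gamma_+(C^{-1})\le1$.
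\end{proof}

\begin{remark}
Hardness also holds for concavity on the feasible region, which is raised in \cite[Rem.~16]{AFLLP}. Consider the instance with covariance matrix $C\oplus tI_n$ and $s=n$. Its objective function depends only on the first $n$ variables, and up to a constant it equals $f$. Its feasible region projects onto all of $[0,1]^n$. So this relaxation is a convex optimization problem if and only if $\gamma\in\Gamma(C)$.
\end{remark}

\end{document}
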